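# Weighted Model Integration on DNF Structures Beyond Concave Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

*Weighted model integration* (WMI) asks for the total weight of the solutions of a formula over Boolean and real variables. On DNF formulas, WMI is known to have a fully polynomial randomized approximation scheme (FPRAS) if the weight is concave and its dependence on the Boolean variables is factorized or bounded. Polynomials, the customary weights of WMI, need not have either property. We extend the FPRAS to products of such weights with the absolute value of a polynomial, which may have coefficients of both signs and any degree in the Boolean variables. On inputs of size $N$, the cost is $2^{O(d)}N^{O(r)}$ at fixed accuracy, where each clause splits along interfaces of dimension $r$ into single variables and arbitrary systems of constraints on which the polynomial has degree $d$. This gives an FPRAS for *every nonnegative polynomial* on DNFs of bounded width, or with clauses of bounded treewidth. It also gives an FPRAS for *every DNF* when the degree in the real variables is logarithmic. We prove lower bounds for both parameters, and a dichotomy for minor-closed classes of clauses.

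## 1 Introduction

*Weighted model counting* (WMC) is a common target for reductions from discrete probabilistic inference. *Weighted model integration* (Belle, Passerini, and Van den Broeck 2015) plays the same role for models with real variables. Its formulas contain linear constraints, and its weights are densities, most often polynomials.

Both problems are #P-hard, but formulas in disjunctive normal form (DNF) allow approximation. WMC(DNF) has an FPRAS (Karp, Luby, and Madras 1989). Abboud, Ceylan, and Dimitrov (2020) proved the same for WMI(DNF) when the weight is a *concave* function of the real variables times a product of literal weights. They also let the concave function depend on the Boolean variables, provided that its integrals vary by at most a polynomial factor $\rho$.

These conditions exclude weights as simple as $(x_1-x_2)^2$ or $v_1x_1^2+v_2x_2^2$. This leads to our question: for which DNF formulas can *polynomial* weights be integrated with guarantees?

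There are two obstacles. Monomials of opposite signs can cancel almost completely, so they cannot be approximated separately. Moreover, a polynomial of high degree can place its mass on many tiny regions, which uniform samples miss.

Our solution has two ingredients. First, enlarging a convex body slightly at most doubles the integral of the absolute value of a polynomial. The parts of a clause can therefore exchange noisy information, and binomial noise gives an integrand of low rank. Second, a function of low rank can be integrated in absolute value by repeated resampling, as Bhattacharyya et al. (2026) showed for discrete domains. We contribute the following.

- We give an algorithm, PolyWMI, for the weights of Abboud et al. multiplied by $|p|$, where $p$ is a polynomial (Theorem 6). Both of their FPRAS results are special cases of degree zero.
- We show that PolyWMI is an FPRAS for arbitrary degree on clauses of bounded treewidth, for logarithmic degree on arbitrary clauses, and for classes where both treewidth and total degree are large (Corollary 7).
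- We extend the logarithmic-degree case to log-concave factors (Theorem 8).
- We prove lower bounds, and determine which minor-closed classes of clauses admit an FPRAS for all polynomial weights (Theorem 9 and Corollary 10).

Complete proofs are in the appendix.

## 2 Preliminaries

We fix the notation, the class of weights, and the known results that we use.

### 2.1 Clauses and Polytopes

Let $X$ be a set of $n\ge1$ real variables, and $V$ a set of $m$ Boolean variables. A *clause* $c$ is a conjunction of Boolean literals and rational linear constraints. A DNF $\phi$ is a disjunction of $k$ clauses.

Null sets do not affect integrals. We therefore discard contradictory clauses and clauses of volume zero, and write the real part of each remaining clause as
$$P_c=\{x: a_e\cdot x\le b_e,\ e=1,\dots,q\},\qquad a_e\ne0 .$$
As in the work of Abboud et al., $P_c$ is bounded. Bounds on single variables count among its constraints. We write $v\models c$ if $v$ satisfies the Boolean literals of $c$. The *incidence graph* of $c$ joins each linear constraint to the real variables occurring in it.

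### 2.2 Weighted Model Integration

Our goal is to approximate
$$Z=\mathrm{WMI}(\phi,w)=\sum_{v\in\{0,1\}^m}\int_{\{x:\ (x,v)\models\phi\}}w(x,v)\,dx$$
for weights of the form
$$w(x,v)=h(x,v)\,|p(x,v)|,\qquad p(x,v)=\sum_{j=1}^t\ \prod_{i=1}^n p_{ji}(x_i)\prod_{i=1}^m g_{ji}(v_i).\tag{1}$$
Each $p_{ji}$ is a rational univariate polynomial, given by its full list of coefficients. Each $g_{ji}:\{0,1\}\to\mathbb Q$ is arbitrary. Thus $p$ can be any polynomial given as a list of monomials with unary exponents, and literal weights can be absorbed into the $g_{ji}$. We write $N$ for the encoding length of $\phi$ and $p$, and $D_0=\max_j\sum_i\deg p_{ji}$ for the *real degree* of $p$.

The function $h$ is given by an evaluation oracle. On every $P_c$, each $h(\cdot,v)$ is nonnegative and concave. We also require $h$ to be *$\rho$-restricted* for a given $\rho\ge1$:
$$\int_{P_c}h(x,v)\,dx\le\rho\int_{P_c}h(x,v')\,dx\qquad\text{for all }c,v,v'.$$
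No such restriction is placed on $p$. The weights in Theorems 3 and 5 of Abboud et al. have $t=1$ and $D_0=0$. Taking $h=1$ gives all polynomials that are nonnegative on the solutions of $\phi$.

**Example 1.** On the set $\{x\in[0,1]^2:|x_1-x_2|\le2^{-b}\}$, each monomial of $x_1^2-2x_1x_2+x_2^2$ has an integral of order $2^{-b}$, while their sum has an integral of order $2^{-3b}$. On $[-1,1]^n$, the value of $\prod_i x_i^2$ at a uniform point has relative variance $(9/5)^n-1$. ∎

### 2.3 Approximations with Guarantees

An *$(\epsilon,\delta)$-approximation* of $Z$ lies in $(1\pm\epsilon)Z$ with probability at least $1-\delta$. An FPRAS computes one in time polynomial in $N$, $1/\epsilon$ and $\log(1/\delta)$. As is usual for volume algorithms, we count real arithmetic operations, draws of uniform random reals, and evaluations of $h$.

We use two oracles for rational polytopes. One approximates the volume. The other samples a point within a prescribed total variation distance of uniform. Both run in polynomial time (Dyer, Frieze, and Kannan 1991; Lovász and Vempala 2006).

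We also use a moment inequality of Carbery and Wright (2001). There is an absolute constant $C\ge1$ such that, under every log-concave probability measure, every polynomial $u$ of degree at most $d$ satisfies
$$\mathbb E[u^2]\le C^d\,(\mathbb E|u|)^2.\tag{2}$$
This applies in particular to the uniform distribution on a convex body.

We write $\mu(f)$ for $\int f\,d\mu$, and give the one-point space $\mathbb R^0$ volume 1.

## 3 Polynomial Weights over DNFs

We first describe the resampling procedure behind PolyWMI, and then show how to apply it to a clause.

### 3.1 Compressing Product Measures

Bhattacharyya et al. (2026) estimate total variation distances by repeatedly replacing a product of finite domains with a small weighted subset. We need a variant of their method that is unbiased for all test functions and allows continuous domains.

A *tree model* is a rooted binary tree with $L$ leaves, a space $\Omega_i$ for each leaf, and a bounded measurable function $F$ on $\prod_i\Omega_i$. Each $\Omega_i$ is a disjoint union of rational polytopes of positive volume, called *pieces*. Let $W$ be the total number of pieces, and $\mu$ the product of the volume measures. A *section* at a node is a function obtained from $F$ by fixing the coordinates of all leaves outside its subtree.

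The model has *parameters* $\kappa,M\ge1$ if the following hold.

- **(T1)** Every section $f$ at a leaf $i$ satisfies $\sum_K\mathrm{vol}(K)\int_Kf^2\le\kappa\,(\int_{\Omega_i}|f|)^2$, where $K$ ranges over the pieces of $\Omega_i$.
- **(T2)** Every inner node has a computable *feature map* $\Phi$, with values in $\mathbb R^M$, whose coordinates span all sections at that node.

**Thin.** This function receives points $z_1,\dots,z_s$ with masses $\nu_1,\dots,\nu_s$, a feature map $\Phi$, and a target size $s'$. It computes the orthogonal projector $\Pi$ onto the column space of the matrix with rows $\nu_a\Phi(z_a)$. Let $\sigma_a$ be the least positive multiple of $1/s$ with $\sigma_a^2\ge\Pi_{aa}$, and let $\sigma=\sum_a\sigma_a$. The function makes $s'$ independent draws. Each draw returns $z_a$ with probability $\sigma_a/\sigma$, and gives it mass $\nu_a\sigma/(s'\sigma_a)$.

**Compress.** This function receives a tree model and an estimate $V_K$ of the volume of each piece. Put $S_0=\lceil12L\kappa\rceil$ and $S=\max(S_0W,6LM)$. At a leaf, it draws $S_0$ uniform points from each piece $K$, each with mass $V_K/S_0$. At an inner node, it forms the product of the measures of the two children. It then applies Thin twice, with target sizes $S^4$ and $S^3$. It returns the measure $\nu$ obtained at the root.

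**Lemma 1.** *Suppose that $V_K\in(1\pm\frac13)\mathrm{vol}(K)$ for all pieces. Let $\tilde\mu$ be the product measure obtained by spreading mass $V_K$ uniformly over each piece $K$. Then*
$$\mathbb E\,\nu(f)=\tilde\mu(f)\ \text{ for all measurable }f\ge0,\qquad \mathbb E\,[\nu(|F|)^2]\le3\,\tilde\mu(|F|)^2.$$

### 3.2 Decomposing a Clause

Fix a clause, and let $E$ consist of the real variables and the linear constraints of the clause. Associate the linear form $x_i$ with a variable, and the form $a_e\cdot x$ with a constraint. For $I\subseteq E$, let $U_I$ be the span of the associated forms, and put $\bar I=E\setminus I$. Define
$$\lambda(I)=\dim(U_I\cap U_{\bar I}),\qquad \deg(I)=\max_j\sum_{x_i\in I}\deg p_{ji}.$$

An *$(r,d)$-decomposition* is a rooted binary tree whose leaves are labelled by the parts of a partition of $E$, called *bags*, such that:

1. at every node, the union $I$ of the bags in its subtree satisfies $\lambda(I)\le r$;
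2. every bag $I$ is a singleton or satisfies $\deg(I)\le d$.

The constraints inside a bag are unrestricted. So is the degree of a variable that forms its own bag. If all bags are singletons, the least possible $r$ is the branch-width of the connectivity function $\lambda$.

**Example 2.** The single bag $E$ is a $(1,D_0)$-decomposition of any clause. For $0\le x_1\le\dots\le x_n\le1$, adding variables and constraints one at a time from left to right gives a $(2,0)$-decomposition, whatever $p$ is. ∎

Decompositions need not be supplied. An adaptation of the algorithm of Oum and Seymour (2006) finds them.

**Lemma 2.** *Given $r\ge1$, $d$, and a clause that has an $(r,d)$-decomposition, a $(4r+1,d)$-decomposition can be computed in time $N^{O(r)}$.*

### 3.3 Approximating the WMI with Polynomial Weights

Put $\eta=1/(2(n+D_0)^2)$ and $\Lambda=4\rho/\eta^2$.

> **Algorithm 1: PolyWMI**
>
> **Input:** a DNF $\phi$, a weight $w$ as in (1), and $\rho,r,d$. **Parameters:** $\epsilon,\delta$.
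>
> 1. For each clause $c$, compute a decomposition by Lemma 2. Apply Normalize, Relax and Slice to obtain a tree model, a Jacobian $\Delta_c$, and the function $f_c$ in (5).
> 2. Estimate the volume of every piece with relative error $\epsilon/(6L)$, where $L$ is the number of leaves of its model.
> 3. Repeat $\lceil30000\,k\Lambda^2/\epsilon^2\rceil$ times: run Compress on each model to obtain $\nu_c$, and record $Y=\sum_c\Delta_c\,\nu_c(f_c)$.
> 4. Compute the mean of the recorded values.
> 5. Return the median of $O(\log(2/\delta))$ independent runs of Steps 2–4.

**Overview of PolyWMI.** Normalize chooses coordinates in which a clause is well conditioned. Relax replaces the clause by a slightly larger, noisy version of low rank. Slice cuts the domain of each bag into pieces on which uniform sampling is accurate. Overlaps between clauses are handled by the rule of Karp, Luby, and Madras: a point counts only for the first clause it satisfies.

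We describe the subroutines for one clause, with polytope $P$. In these descriptions and in Lemma 5, $(r,d)$ denotes the parameters of the computed decomposition.

**Normalize.** A *spanner* of a finite family of rational vectors is a basis of their span, taken from the family, in which all members have coefficients of absolute value at most 2 (Awerbuch and Kleinberg 2008). To find one, start with any basis and exchange a vector whenever a coefficient is too large. Each exchange more than doubles the absolute determinant, so polynomially many exchanges suffice.

For each constraint, compute a point of $P$ that maximizes its slack. Let $x^0$ be the average of these $q$ points, and set
$$\ell_e=\frac{a_e\cdot(x-x^0)}{b_e-a_e\cdot x^0}.$$
Every slack at $x^0$ is at least $1/q$ times its maximum, so $1-q\le\ell_e\le1$ on $P$. Since $P$ is bounded, the forms $\ell_e$ have rank $n$. Choose a spanner $(\ell_e)_{e\in B}$, and use $y_e=\ell_e$, for $e\in B$, as coordinates. Let $\Delta_c=|\det(\partial x/\partial y)|$ and $R=2nq$. In these coordinates, $P=\{y:\ell_e(y)\le1\text{ for all }e\}$ and
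$$\left[-\tfrac1{2n},\tfrac1{2n}\right]^n\subseteq P\subseteq Q:=[-q,q]^n\subseteq RP.\tag{3}$$

**Relax.** Put $J=R/\eta$ and $T=64r^2J^3$. For $I\subseteq E$, write $y_I=(y_e)_{e\in B\cap I}$.

For a bag $I$, split each of its constraints as $\ell_e=\ell'_e(y_I)+\ell''_e(y_{\bar I})$. Choose a spanner $s_1,\dots,s_b$ of the forms $\ell''_e$, and write $\ell''_e=\sum_i c_{ei}s_i$. These forms lie in $U_I\cap U_{\bar I}$, so $b\le r$. Also, $|s_i|\le R$ on $Q$.

The bag sees the values $s_i(y)$ only through independent random variables
$$\xi_i\sim\mathrm{Binomial}\!\left(T,\frac{s_i(y)+R}{2R}\right),\qquad \hat s_i=\frac{2R\xi_i}{T}-R .$$
Let $\pi_I(\xi_I\mid y)$ be the probability of the outcome $\xi_I=(\xi_1,\dots,\xi_b)$. It is a polynomial in $s_1,\dots,s_b$. Each outcome defines a rational polytope
$$K_{I,\xi_I}=\Big\{y_I\in[-q,q]^{B\cap I}:\ \ell'_e(y_I)+\sum_i c_{ei}\hat s_i\le1+\tfrac\eta2\ \text{ for all constraints }e\in I\Big\}.$$
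The space $\Omega_I$ is the disjoint union of those $K_{I,\xi_I}$ that have positive volume.

Each Boolean variable gets a leaf whose pieces are its values allowed by $c$. We arrange these leaves, if there are any, in a binary tree, and join it to the decomposition under a new root. Define
$$F=p(x(y),v)\prod_I\pi_I(\xi_I\mid y),\qquad G(y)=\prod_I\sum_{\xi_I}\pi_I(\xi_I\mid y)\,\mathbf 1[y_I\in K_{I,\xi_I}],\tag{4}$$
where $I$ ranges over the bags. Thus $G(y)$ is the probability that all bags accept $y$. There are at most $q$ binomial variables in total, so each of the $t$ terms of $F$ has degree at most $D=D_0+qT$ in $y$.

Let $\chi_c(x,v)$ indicate that $c$ is the first clause satisfied by $(x,v)$. We set $f_c=0$ where $\chi_c=0$, and
$$f_c=h\,|F|/G\qquad\text{where }\chi_c=1.\tag{5}$$

**Slice.** For a bag $I$, take the parts in $y_I$ of all forms in $U_{\bar I}$, and let $\alpha$ be a basis of the resulting space. The rest of the clause depends on $y_I$ only through $\alpha(y_I)$. Slice cuts every polytope of $\Omega_I$ of positive dimension along a grid in these directions, as in Lemma 4 below. The resulting polytopes are the pieces of the model.

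### 3.4 PolyWMI is an FPRAS

We begin with the effect of dilation on polynomials. Part (a) is the classical Nikolskii inequality.

**Lemma 3.** *Let $u$ be a polynomial of degree at most $D$, and put $\eta_D=1/(2(n+D)^2)$.*

*(a) If $u$ is univariate, the maximum of $|u|$ on an interval is at most $(D+1)^2$ times its mean on that interval.*

*(b) If a convex body $K\subseteq\mathbb R^n$ contains the origin, then*
$$\int_{(1-\eta_D)K}|u|\ge\tfrac12\int_K|u|\qquad\text{and}\qquad\int_{(1+\eta_D)K}|u|\le2\int_K|u|.$$

*(c) If $f\ge0$ is concave on a convex body $K\subseteq\mathbb R^n$, then $\int_Kf|u|\ge\frac{\eta_D}2(\sup_Kf)\int_K|u|$.*

Next, we extend (2) to polynomials that have high degree in a few directions.

**Lemma 4.** *Let $K\subseteq\mathbb R^n$ be a rational polytope of positive volume with $q$ constraints, and let $\alpha:\mathbb R^n\to\mathbb R^a$ be a rational linear surjection. Given $D$, one can cut $K$ into at most $H=(16n^2q(n+D)^2)^a$ rational polytopes $K'$, in time polynomial in $H$ and the input length, such that*
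$$\sum_{K'}\mathrm{vol}(K')\int_{K'}u^2\le8C^d(D+1)^{2a}\Big(\int_K|u|\Big)^2$$
*for every polynomial $u$ of degree at most $D$ that has degree at most $d$ on each fibre of $\alpha$.*

Let $A_c=\sum_{v\models c}\int_{P_c}|p(x,v)|\,dx$. The model of a clause has small parameters, and its mass is at most a constant times $A_c$.

**Lemma 5.** *The model of a clause $c$ has the following properties.*

*(a) $G\ge\frac12$ on $P$, and $\Delta_c\,\mu(|F|)\le3A_c$.*

*(b) It has parameters $\kappa=8C^d(D+1)^{2r}$ and $M=t(D+1)^r$.*

*(c) It has $N^{O(r)}$ pieces. It can be built, and its features and $f_c$ can be evaluated, in time $N^{O(r)}$.*

We can now state the main result.

**Theorem 6.** *Let $w=h|p|$ be as in (1), and suppose that every clause of $\phi$ has an $(r,d)$-decomposition, where $r\ge1$. Then PolyWMI computes an $(\epsilon,\delta)$-approximation of $\mathrm{WMI}(\phi,w)$ in time*
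$$2^{O(d)}\,N^{O(r)}\,\mathrm{poly}(\rho,1/\epsilon)\,\log(2/\delta).$$

*Proof sketch.* The division by $G$ in (5) undoes the noise, so $\sum_c\Delta_c\,\mu(f_c)=Z$. Lemmas 1 and 5 bound the second moment of the estimate for $c$ by a constant times $(A_c\sup h)^2$. Lemma 3(c) gives $A_c\sup h\le\Lambda Z$, and Chebyshev's inequality applies. ∎

Different clauses may have unrelated decompositions, so the formula as a whole need not have small width.

**Corollary 7.** *For weights (1) with polynomially bounded $\rho$, WMI(DNF) has an FPRAS in each of the following cases.*

1. *The formula is arbitrary, and $p$ has real degree $O(\log N)$. In addition, a constant number of real variables may have arbitrary degree.*
2. *The polynomial $p$ is arbitrary, and the incidence graphs of the clauses have bounded treewidth. This includes clauses with a bounded number of multivariate constraints, and hence all DNFs of bounded width over a box.*
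3. *Each clause consists of arbitrary constraints on disjoint groups of real variables, together with a bounded number of further constraints. Each group $I$ has $\deg(I)=O(\log N)$.*

### 3.5 Extending PolyWMI: Log-Concave Factors

With a single bag, no relaxation is needed. We can then allow log-concave factors, such as Gaussian densities, and polynomials that are accessible only by evaluation.

**Theorem 8.** *Let $w(x,v)=f(x)\,\big|\sum_{j=1}^tp_j(x)\prod_ig_{ji}(v_i)\big|$, where $f$ is log-concave and the $p_j$ are polynomials of degree at most $d$, given by evaluation oracles. Suppose that $f$ can be approximately integrated and sampled on each $P_c$ in polynomial time. Then an $(\epsilon,\delta)$-approximation of $\mathrm{WMI}(\phi,w)$ can be computed in time $2^{O(d)}\,\mathrm{poly}(N,1/\epsilon)\log(2/\delta)$.*

Here $N$ is the length of $\phi$ and the tables $g_{ji}$. Lovász and Vempala (2006) provide the required oracles under their standard input guarantees.

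## 4 Limits of Approximability

Some restriction on the clauses or on the degree is necessary. The form of the dependence on each parameter is also justified by a lower bound.

**Theorem 9.** *Consider $(\frac12,\frac14)$-approximation for formulas with one clause and no Boolean variables.*

*(a) Unless $\mathrm{RP}=\mathrm{NP}$, there is no polynomial-time algorithm, even if the incidence graph is planar and $w$ is a single monomial with even exponents.*

*(b) For such weights and clauses with $r$ multivariate constraints, there is no algorithm with running time $f(r)\,\mathrm{poly}(N)$, unless the W[1]-complete problem Clique has a randomized fixed-parameter algorithm.*

*(c) If $w$ is a nonnegative polynomial of degree at most $d=4n$, given by an evaluation oracle, then $\Omega((11/6)^{d/8})$ evaluations are necessary, even on $[-1,1]^n$.*

Part (c) is unconditional, and shows that the factor $2^{O(d)}$ in Theorem 8 is optimal up to the base. Part (a) yields a dichotomy, which holds in the ordinary Turing model.

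**Corollary 10.** *Assume $\mathrm{RP}\ne\mathrm{NP}$, and let $\mathcal G$ be a minor-closed class of graphs. WMI(DNF) with weights $|p|$, restricted to clauses with incidence graphs in $\mathcal G$, has an FPRAS if and only if $\mathcal G$ has bounded treewidth.*

## 5 Related Work

The FPRAS of Abboud, Ceylan, and Dimitrov (2020) builds on the union-volume algorithm of Bringmann and Friedrich (2010). Banerjee et al. (2026) refine the sampling guarantees needed for unions of convex bodies. These methods integrate a weight through the region under its graph, which is convex only if the weight is concave.

Polynomial weights are mainly handled by exact solvers, such as message passing on tree-structured problems (Zeng et al. 2020). Spallitta et al. (2024) also use Monte Carlo integration over polytopes. For one polytope, no Boolean variables and logarithmic degree, the accuracy of plain Monte Carlo follows directly from (2). Example 1 shows that it fails at higher degrees. Baldoni et al. (2011) study the complexity of integrating polynomials exactly over a simplex.

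The closest technique is the domain reduction of Bhattacharyya et al. (2026), which uses Lewis weights and applies to mixtures of product distributions and to structured circuits. The idea of Compress is theirs, and so, in essence, is the case of a single purely Boolean clause. Our variance analysis of Thin is a form of sensitivity sampling (Langberg and Schulman 2010). What we add is the reduction of linearly constrained continuous domains to tree models, through Lemmas 4 and 5.

Deterministic volume approximations are known for certain cubes truncated by a constant number of constraints (Ando and Kijima 2016; Gunluk 2026). Sampling from a slightly larger set that admits dynamic programming is an idea of Dyer (2003). Cunningham and Geelen (2007) used the branch-width of a constraint matrix for integer programming.

## 6 Summary and Outlook

WMI(DNF) remains approximable when concave weights are multiplied by polynomials. Cancellation and dependence on Boolean variables cost only a polynomial factor. Hardness requires high degree in many real variables that one clause ties closely together.

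The exponents in our bounds are large. We have not implemented PolyWMI, and we claim no speedup for concave weights. Reducing the exponents, and finding a dichotomy beyond minor-closed classes, are natural next steps.

## A Proofs of Main Results

### A.1 Proof of Lemma 1

View Compress as a process on a product measure, initially $\tilde\mu$. Merging two factors leaves this measure unchanged. Each of the at most $3L$ remaining steps replaces one factor by a random measure whose conditional expectation is that factor. This proves the first claim.

Fix the history before such a step. Let $\nu_0$ be the factor being replaced, and $\nu_1$ the product of the other factors. Put
$$H(z)=\int|F(z,z')|\,d\nu_1(z').$$
The current integral of $|F|$ is $\nu_0(H)$. We show that its new value has conditional variance at most $\nu_0(H)^2/(3L)$. The second claim then follows, because $(1+1/(3L))^{3L}<3$.

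**Leaves.** Define the norm $\|f\|_*^2=\sum_KV_K\int_Kf^2\,d\nu_0$. By (T1) and the bounds on $V_K$, every section satisfies $\|f\|_*\le2\sqrt\kappa\,\nu_0(|f|)$. Minkowski's integral inequality gives $\|H\|_*\le2\sqrt\kappa\,\nu_0(H)$. The variance is therefore at most $\|H\|_*^2/S_0\le\nu_0(H)^2/(3L)$.

**Thin.** For fixed $z'$, the vector $u=(\nu_aF(z_a,z'))_a$ satisfies $\Pi u=u$, by (T2). Hence
$$|u_a|\le\sqrt{\Pi_{aa}}\,\|u\|_2\le\sigma_a\|u\|_1 .$$
Integrating over $z'$ gives $\nu_aH(z_a)\le\sigma_a\,\nu_0(H)$. The variance is thus at most
$$\frac\sigma{s'}\sum_a\frac{(\nu_aH(z_a))^2}{\sigma_a}\le\frac\sigma{s'}\,\nu_0(H)^2.$$
Since $\operatorname{tr}\Pi\le M$, we have $\sigma\le\sqrt{sM}+1\le2\sqrt{sM}$. The first call has $s\le S^6$ and $s'=S^4$. The second has $s=S^4$ and $s'=S^3$. In both cases, $\sigma/s'\le2\sqrt M/S\le1/(3L)$. ∎

### A.2 Proof of Lemma 2

The function $\lambda(I)=\dim U_I+\dim U_{\bar I}-n$ is symmetric and submodular, with $\lambda(\emptyset)=0$ and $\lambda(\{e\})\le1$. For disjoint sets $S,T\subseteq E$, put
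$$\lambda^*(S,T)=\min\{\lambda(I):S\subseteq I\subseteq\bar T\}.$$
This is symmetric in $S$ and $T$. For fixed $T$, it is the rank function of a matroid on $\bar T$ (Oum and Seymour 2006). The minimizers are closed under intersection. The least one, $I(S,T)$, is computable in polynomial time by submodular minimization.

Start with the single bag $E$. While some bag $A$ has $|A|\ge2$ and $\deg(A)>d$, split it into two nonempty bags. We maintain $\lambda\le3r+1$ for every bag that still needs splitting. If $\lambda(A)\le3r$, we split off any one element.

Suppose that $\lambda(A)=3r+1$. Choose a base $Y\subseteq\bar A$ of the matroid $\lambda^*(\cdot,A)$, so that $|Y|=3r+1$. Every set $I$ satisfies $\lambda(A\cup I)\ge\lambda^*(Y\setminus I,A)=|Y\setminus I|$. If $\lambda(I)\le r$, then submodularity, applied to $I$ and to $\bar I$, gives
$$\lambda(A\cap I)\le4r+1-|Y\setminus I|,\qquad\lambda(A\setminus I)\le4r+1-|Y\cap I|.\tag{6}$$
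Call $I$ *good* if $\lambda(I)\le r$, if $|Y\cap I|\ge r+1$, and if either $|Y\setminus I|\ge r+1$ or $\deg(I)\le d$.

**A good set splits $A$.** By (6), $\lambda(A\setminus I)\le3r$, so $A\setminus I\ne A$. If $|Y\setminus I|\ge r+1$, the same holds for $A\cap I$. Otherwise $\deg(A\cap I)\le d$. Then $A\cap I\ne A$, and it is a final bag with $\lambda\le4r+1$.

**A good set exists.** In an $(r,d)$-decomposition, take a lowest node whose set $I$ contains at least $r+1$ elements of $Y$. If it is an inner node, then $|Y\cap I|\le2r$, so $|Y\setminus I|\ge r+1$. If it is a leaf, then $|I|\ge2$, so $\deg(I)\le d$.

**A good set can be found.** Let $I$ be good. Choose a base $S\subseteq I$ of $\lambda^*(\cdot,\bar I)$, and then a maximal independent subset $T$ of $\bar I$ in $\lambda^*(\cdot,S)$. Then $|S|,|T|\le r$ and $\lambda^*(S,T)=\lambda(I)$. Add $Y\cap I$ to $S$, and $Y\setminus I$ to $T$. The set $I$ remains a minimizer. Hence $I(S,T)$ is contained in $I$ and meets $Y$ in the same elements, so it is good. It suffices to try all pairs with $|S|,|T|\le4r+1$.

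There are fewer than $|E|$ splits, and each takes time $N^{O(r)}$. ∎

### A.3 Proof of Lemma 3

**(a)** The orthonormal Legendre polynomial of degree $j$ for the uniform distribution on the interval is bounded by $\sqrt{2j+1}$. Expanding $u$ in this basis and applying Cauchy–Schwarz gives
$$\max|u|^2\le(D+1)^2\,\mathbb E[u^2]\le(D+1)^2\max|u|\cdot\mathbb E|u|.$$

**(b)** Use polar coordinates. On the ray in direction $\theta$, the integrand is $|u(s\theta)s^{n-1}|$, the absolute value of a polynomial of degree at most $D+n-1$. By (a), the outermost $\eta_D$ fraction of the ray's segment in $K$ carries at most a fraction $\eta_D(n+D)^2=\frac12$ of its integral. This proves the first inequality. Applying it to $(1+\eta_D)K$ proves the second.

**(c)** Fix $a\in K$. Concavity and nonnegativity give $f\ge\eta_Df(a)$ on $a+(1-\eta_D)(K-a)$. Apply (b) with origin $a$, and take the supremum over $a$. ∎

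### A.4 Proof of Lemma 4

The inequality is invariant under affine changes of coordinates. Apply Normalize to $K$, so that (3) holds for $K$. Let $A$ be the matrix of the linear part of $\alpha$ in the coordinates $y$. Choose a spanner of its columns, and let $A_0$ be the resulting square matrix. Put $\theta=A_0^{-1}Ay$, and let $\zeta$ consist of the coordinates of $y$ outside the spanner.

Then $(\theta,\zeta)$ is a linear coordinate system, and $u$ has degree at most $d$ in $\zeta$ for fixed $\theta$. By (3), $K$ contains $(\theta,0)$ whenever $\|\theta\|_\infty\le1/(2n)$. Also, $\|\theta\|_\infty\le2nq$ throughout $K$.

Divide $[-2nq,2nq]^a$ into $H$ cubes $\Gamma$ of side $\gamma=\eta_D/(2n)$. Let $K_\Gamma$ be the part of $K$ with $\theta\in\Gamma$. The pieces are the sets $K_\Gamma$ of positive volume. For $\theta,\theta'$ in the same cube,
$$(\theta-\theta',0)\in\eta_DK.\tag{7}$$

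Define
$$K^+_\theta=\{\zeta:(\theta,\zeta)\in(1+\eta_D)K\},\qquad\Psi(\theta)=\int_{K^+_\theta}|u(\theta,\zeta)|\,d\zeta.$$
By (7) and convexity, every $\theta\in\Gamma$ satisfies
$$K_\Gamma\subseteq\Gamma\times K^+_\theta\subseteq(1+2\eta_D)K.\tag{8}$$
The first inclusion gives $\mathrm{vol}(K_\Gamma)\le\gamma^a\,\mathrm{vol}(K^+_\theta)$. Applying (2) on each $K^+_\theta$, we obtain
$$\mathrm{vol}(K_\Gamma)\int_{K_\Gamma}u^2\le\int_\Gamma\gamma^a\,\mathrm{vol}(K^+_\theta)\int_{K^+_\theta}u^2\,d\zeta\,d\theta\le C^d\int_\Gamma\gamma^a\,\Psi(\theta)^2\,d\theta.\tag{9}$$
Now apply Lemma 3(a) to each of the $a$ coordinates of $\Gamma$, and then use (8) and Lemma 3(b). This gives
$$\gamma^a\,\Psi(\theta)\le(D+1)^{2a}\int_{\Gamma\times K^+_\theta}|u|\le4(D+1)^{2a}\int_K|u|.$$
Lemma 3(b) also gives $\int\Psi\le2\int_K|u|$. Summing (9) over the cubes and inserting these two bounds proves the claim. ∎

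### A.5 Proof of Lemma 5

**Mass.** Fix $y\in Q$. Each $\hat s_i$ has mean $s_i(y)$. By Hoeffding's inequality,
$$\Pr\Big[|\hat s_i-s_i(y)|>\frac\eta{4r}\Big]\le2\exp\Big(-\frac T{32r^2J^2}\Big)=2e^{-2J}.$$
There are at most $q$ such variables, and $J\ge2q$. So, with probability at least $1-2^{-J}$, none of these deviations occurs. In that event, every $\ell_e$ is evaluated with error at most $\eta/2$, since $b\le r$ and $|c_{ei}|\le2$.

It follows that $G\ge1-2^{-J}\ge\frac12$ on $P$, and that $G\le2^{-J}$ on $Q\setminus(1+\eta)P$. Moreover, $Q\subseteq RP\subseteq(1+\eta)^JP$. For each $v$, Lemma 3(b) with degree $D_0$ now gives
$$\int_Q|p|\,G\le\int_{(1+\eta)P}|p|+2^{-J}\int_{(1+\eta)^JP}|p|\le3\int_P|p|.$$
Since $\mu(|F|)=\sum_{v\models c}\int_Q|p|\,G\,dy$, part (a) follows.

**Interfaces.** Let $I$ be the set at a node of the decomposition. Let $\alpha=(\alpha_1,\dots,\alpha_a)$ be a basis for the parts in $y_I$ of the forms in $U_{\bar I}$. Let $\beta=(\beta_1,\dots,\beta_b)$ be a basis for the parts in $y_{\bar I}$ of the forms in $U_I$.

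The coordinates $y_I$ belong to $U_I$, and the coordinates $y_{\bar I}$ belong to $U_{\bar I}$. Hence all $\alpha_i$ and $\beta_i$ lie in $U_I\cap U_{\bar I}$. The two families involve disjoint coordinates, so $a+b\le r$.

Let $z$ collect the coordinates of the leaves in the subtree, including their outcomes $\xi$. Let $z'$ collect all other coordinates. In each term of $F$, the factors belonging to bags inside $I$ are polynomials in forms from $U_I$. The other factors are polynomials in forms from $U_{\bar I}$, with coefficients that depend only on $z'$. Therefore
$$F(z,z')=\sum_{j=1}^tF_j\big(z,\beta(y_{\bar I})\big)\;F'_j\big(\alpha(y_I),z'\big),\tag{10}$$
where $F_j(z,\cdot)$ and $F'_j(\cdot,z')$ are polynomials of degree at most $D$. Each $F_j$ is an explicit product, which can be evaluated at any argument in polynomial time.

**Condition (T2).** Fix $z'$ in (10). By interpolation, $F_j(z,\beta(y_{\bar I}))$ is a linear combination of the values $F_j(z,\tau)$ for $\tau\in\{0,\dots,D\}^b$, with coefficients independent of $z$. Expand $F'_j$ into monomials in $\alpha$. Every section then lies in the span of the functions
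$$F_j(z,\tau)\prod_{i=1}^a\alpha_i(y_I)^{e_i},\qquad j\le t,\quad\tau\in\{0,\dots,D\}^b,\quad e\in\{0,\dots,D\}^a .$$
These are at most $t(D+1)^r$ features. At a node of the Boolean subtree, use the $t$ products of the $g_{ji}$ over the variables in its subtree. At the root, use $F$ itself.

**Condition (T1).** If all pieces of a leaf are points, (T1) holds with $\kappa=1$. This covers the Boolean leaves. It also covers bags consisting of one variable, because $B$ contains only constraints.

Every other bag $I$ has $\deg(I)\le d$. Fix $z'$ and $\xi_I$. The factor $\pi_I$ does not depend on $y_I$, so each $F_j$ in (10) has degree at most $d$ in $y_I$. Each $F'_j$ is constant on the fibres of $\alpha$. Lemma 4 therefore applies to the section on $K_{I,\xi_I}$. Summing its inequality over $\xi_I$ gives (T1), which completes part (b).

**Size.** The numbers $T$ and $D$ are polynomial in $N$, as we may assume $r=O(n)$. A bag has at most $(T+1)^r$ polytopes, each with at most $q+2n$ constraints of polynomial length. Slice cuts each into $N^{O(r)}$ pieces. The features are evaluated as above, and $G$ is evaluated by (4). This proves (c). ∎

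### A.6 Proof of Theorem 6

Set the accuracy of the oracles as follows. In one run of Steps 2–4, all volume estimates are correct with probability at least $15/16$. The total variation errors of all samples sum to at most $1/16$. By coupling, at a total cost of $1/8$ in probability, we may condition on correct volume estimates and assume exact samples.

**Expectation.** Summing (5) over the outcomes $\xi$ gives
$$\Delta_c\,\mu(f_c)=\sum_v\int\chi_c\,w\,dx,$$
and these numbers add up to $Z$. The choice of volume error gives $(1-\epsilon/3)\mu\le\tilde\mu\le(1+\epsilon/3)\mu$ in every model. By Lemma 1, $|\mathbb EY-Z|\le\epsilon Z/3$.

**The concave factor.** Fix $c$. Put $h_v=\sup_{P_c}h(\cdot,v)$ and $h^*=\max_vh_v$. These are finite, since a concave function has an affine upper bound at any interior point.

Apply Lemma 3(c) with $u=1$ and degree bound $D_0$. It shows that some $h(\cdot,v)$ has mean at least $\eta h^*/2$ on $P_c$. Since $h$ is $\rho$-restricted, $h_v\ge\eta h^*/(2\rho)$ for every $v$. Applying Lemma 3(c) again, with $u=p(\cdot,v)$, gives
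$$Z\ge\sum_{v\models c}\int_{P_c}h\,|p|\ge\frac{\eta^2}{4\rho}\,h^*A_c=\frac{h^*A_c}\Lambda.$$

**Variance.** Lemma 5(a) gives $0\le f_c\le2h^*|F|$ and $\Delta_c\,\tilde\mu(|F|)\le4A_c$. By Lemma 1,
$$\mathbb E\big[(\Delta_c\,\nu_c(f_c))^2\big]\le(2h^*)^2\cdot3\cdot(4A_c)^2\le192\,\Lambda^2Z^2.$$
The clauses are sampled independently, so $\operatorname{Var}Y\le192\,k\Lambda^2Z^2$. By Chebyshev's inequality, the mean in Step 4 is within $\epsilon Z/3$ of $\mathbb EY$ with probability at least $15/16$. If $Z=0$, it is zero almost surely.

One run therefore succeeds with probability at least $13/16$. The median in Step 5 raises this to $1-\delta$.

**Running time.** By Lemmas 2 and 5, the models are built in time $N^{O(r)}$, and $S=2^{O(d)}N^{O(r)}$. Compress takes time polynomial in $S$ and in the cost of its features. The number of repetitions is polynomial in $N$, $\rho$ and $1/\epsilon$. Every oracle call takes time polynomial in these quantities and $S$. ∎

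### A.7 Proof of Corollary 7

Consider the constraint matrix of a clause. Quotienting out the coordinate forms shows that $\lambda(I)$ is the sum of the ranks of two submatrices. One has the constraints of $I$ and the variables of $\bar I$. The other has the constraints of $\bar I$ and the variables of $I$. They share no row or column. Hence $\lambda(I)$ is at most the size of any vertex set that covers all incidence edges between $I$ and $\bar I$.

**Case 1.** Use a singleton for each exceptional variable, and one bag for everything else. The exceptional variables cover all edges between bags.

**Case 2.** Compute a tree decomposition of width $\omega$ (Bodlaender 1996). For each $e\in E$, attach a new leaf to a node containing $e$. Make the tree binary by duplicating nodes, delete subtrees without new leaves, and suppress nodes with one child.

At any node, the edges between the elements attached below it and the other elements are covered by the at most $\omega+1$ vertices of that node. This is an $(\omega+1,0)$-decomposition with singleton bags. Deleting the multivariate constraints from an incidence graph leaves a forest, so a clause with $s$ such constraints has $\omega\le s+1$.

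**Case 3.** Use one bag for each group together with its constraints, and a singleton for each further constraint. The further constraints cover all edges between bags.

In each case $r=O(1)$ and $d=O(\log N)$, so Theorem 6 applies. ∎

### A.8 Proof of Theorem 8

The proof of Lemma 1 is unchanged if a piece carries any finite measure from which we can sample. For each clause of positive $f$-mass, use one real leaf, whose only piece is $P_c$ with the measure $f\,dx$. Join it to the Boolean subtree, and put $F=\sum_jp_j(x)\prod_ig_{ji}(v_i)$.

Condition (T1) holds with $\kappa=C^d$, by (2). Condition (T2) holds with $M=t$. Take $f_c=\chi_c|F|$ and $\Delta_c=1$. Then $\sum_c\mu(f_c)=Z$, while $f_c\le|F|$ and $\mu(|F|)\le Z$. The expectation and variance bounds of Section A.6 now hold with $\Lambda=1$, and the conclusion follows in the same way. ∎

### A.9 Proof of Theorem 9

**A common reduction.** Consider an integer system $A\sigma\ge b$ in unknowns $\sigma\in\{-1,1\}^n$. Let the integer $H\ge1$ bound the $\ell_1$-norms of the rows. Put $\gamma=1/(4H)$ and $T=(20nH)^2$, and define
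$$P=\{x\in[-1,1]^n:Ax\ge b-\tfrac12\mathbf 1\},\qquad w=\prod_ix_i^{2T}.$$
On the corner cube $\{x:1-\gamma\le\sigma_ix_i\le1\text{ for all }i\}$, we have $\|Ax-A\sigma\|_\infty\le\frac14$. This cube lies in $P$ if $\sigma$ is a solution, and is disjoint from $P$ otherwise.

If a solution exists, then
$$Z\ge\Big(\int_{1-\gamma}^1s^{2T}ds\Big)^n\ge(6T)^{-n}.$$
If none exists, every point of $P$ has a coordinate of absolute value at most $1-\gamma$, so $Z\le2^ne^{-T/(2H)}$. Since $T/(2H)=200n^2H\ge n\ln(48T)$, the two bounds differ by a factor of at least $4^n$. A $(\frac12,\frac14)$-approximation therefore decides the system. The reduction is polynomial whenever $H$ is.

**(a)** Planar 3SAT is NP-complete (Lichtenstein 1982). A disjunction of $j$ literals holds exactly when the sum of their $\pm1$ values is at least $2-j$. The bounds on the variables add only pendant vertices, so the incidence graph stays planar. A polynomial-time approximation would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{RP}=\mathrm{NP}$.

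**(b)** To look for a clique of size $s$, number the vertices of the graph. Introduce a 0/1 variable $z_{i,u}$ for each $i\le s$ and each vertex $u$. Introduce a 0/1 variable $z_{ij,uu'}$ for each $i<j\le s$ and each ordered pair $(u,u')$ of adjacent vertices. Require
$$\sum_uz_{i,u}=1,\qquad\sum_{u,u'}z_{ij,uu'}=1,$$
$$\sum_{u,u'}u\,z_{ij,uu'}=\sum_uu\,z_{i,u},\qquad\sum_{u,u'}u'\,z_{ij,uu'}=\sum_{u'}u'\,z_{j,u'}.$$
This system is solvable exactly when the clique exists. Substituting $z=(1+\sigma)/2$ and clearing denominators gives $O(s^2)$ inequalities with polynomial $H$.

**(c)** We use a spiked Gaussian, as Andoni et al. (2013) do for sketching, and handle adaptivity as Arias-Castro, Candès, and Davenport (2013) do. For $\sigma\in\{-1,1\}^n$ and $a\in\mathbb R^{2^n}$, put
$$\psi_\sigma(x)=\prod_i\frac{1+\sqrt3\,\sigma_ix_i}{\sqrt2},\qquad u_a=\sum_\sigma a_\sigma\psi_\sigma,\qquad w=u_a^4.$$
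Let $\|\cdot\|$ be the $L^4$-norm for the uniform distribution on $[-1,1]^n$, so that $Z=2^n\|u_a\|^4$. Direct calculation gives $\|\psi_\sigma\|^4=(11/5)^n$ and $\sum_\sigma\psi_\sigma^2=\prod_i(1+3x_i^2)$. For a standard Gaussian vector $a$, it follows that $\mathbb E\|u_a\|^4=3(24/5)^n$.

Put $\theta=(60(24/5)^n)^{1/4}$ and $\beta=3\theta(5/11)^{n/4}$. With probability at least $0.95$ we have $\|u_a\|\le\theta$, and then $\|u_{a+\beta e_\sigma}\|\ge2\theta$ for every $\sigma$. An approximation algorithm therefore distinguishes $a$ from $a+\beta e_\sigma$, for uniform $\sigma$, with advantage at least $0.4$.

Suppose that it makes at most $s$ evaluations, and fix its coins so that this advantage is preserved. Each evaluation is determined by one linear measurement of the coefficient vector. By Gram–Schmidt, we may assume that the measurements are along adaptively chosen orthonormal vectors $o_1,o_2,\dots$.

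Given the past, the $i$th answer has law $\mathcal N(0,1)$ without the spike, and $\mathcal N(\beta o_i(\sigma),1)$ with it. The Kullback–Leibler divergence of the unspiked transcript from the spiked one is thus $\frac{\beta^2}2\,\mathbb E\sum_io_i(\sigma)^2$, where the expectation is taken without the spike. Its average over $\sigma$ is at most $s\beta^22^{-n-1}$. Convexity and Pinsker's inequality now give
$$s=\Omega(2^n/\beta^2)=\Omega\big((11/6)^{n/2}\big).\qquad∎$$

### A.10 Proof of Corollary 10

A minor-closed class of unbounded treewidth contains all planar graphs (Robertson and Seymour 1986). Theorem 9(a) then excludes an FPRAS.

For bounded treewidth, run PolyWMI with the singleton decompositions of Section A.7. All pieces are points or intervals, so both oracles are exact and elementary. It remains to replace random reals by random bits.

Consider one run of Steps 2–4, followed by a comparison of its result with $(1\pm\epsilon)Z$. This is an algebraic computation tree of polynomial depth $\tau$ in at most $\tau$ independent uniform reals from $[0,1]$. Its path is determined by the signs of $2^{O(\tau)}$ polynomials, each of degree at most $2^\tau$.

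Truncate the random reals to $b$ bits, one at a time. A truncation can change a sign only if the corresponding univariate restriction is nonzero and has a root in the same closed dyadic interval of length $2^{-b}$. By a union bound, the path changes with probability at most $2^{O(\tau)-b}$. This is below $1/16$ for some $b=O(\tau)$, so a run still succeeds with probability at least $3/4$.

On truncated inputs, all numbers have polynomial length. Features are polynomials of polynomial degree, projectors are computed by Gaussian elimination, and each mass is a product of $O(L)$ rationals of polynomial length. The algorithm is therefore an FPRAS in the Turing model. ∎
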